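# Sequential Fair Allocation with a Known Headcount: The Envy-Efficiency Tradeoff for a Continuum of Linear Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the division of $K\ge2$ divisible resources, with budgets proportional to $T$, among exactly $T$ individuals who arrive one at a time. Their linear preferences are drawn independently from a known Lipschitz density that is bounded below on the simplex. Sinclair, Jain, Banerjee and Yu showed that when the *number* of arrivals is random, limiting hindsight envy to $L$ can force waste of order $\min\{\sqrt T,1/L\}$. We ask what the tradeoff becomes when only the preferences are uncertain.

We measure inefficiency by Pareto loss, which counts both leftover and misallocated resources. For fixed $K$ and $0\le L\le1$, the optimal high-probability loss is, up to logarithmic factors,
$$\min\Big\{\sqrt T,\ \ T^{K/(3K-4)},\ \ T^{1/5}L^{-2/5},\ \ 1/L\Big\}.$$
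In particular, exact ex-post envy-freeness is compatible with a loss polynomially smaller than $\sqrt T$ if and only if there are at least five resources. Our algorithm gives slightly subsidized mixed baskets to nearly indifferent individuals, and varies their composition to steer the inventory. The matching lower bound holds for every online algorithm and every density in the class.

## 1 Introduction

Consider a mobile food pantry that requires its clients to register in advance. The operator knows how many people will be served, but learns what each of them wants only on arrival. No client should prefer the parcel given to another, and the food should be put to good use.

Sinclair, Jain, Banerjee and Yu [12] showed that these goals conflict when attendance is random. Their *envy-efficiency uncertainty principle* says that envy at most $L$ forces waste of roughly $\min\{\sqrt T,1/L\}$, and their algorithm Guarded-Hope attains this bound. The lower bound uses a single resource: the operator must reserve food for people who may never come.

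Registration removes that obstacle. With one resource, the operator now divides the stock equally. With several, a second obstacle appears, since the number of clients who prefer rice to pasta still fluctuates by order $\sqrt T$. Offering everyone the same choice of parcels creates no envy, but needs a safety stock of order $\sqrt T$. Adjusting the parcels by $L$ as the stock evolves creates envy of order $L$, and reduces the safety stock to about $1/L$. It is therefore natural to guess that the tradeoff curve is unchanged. We show that this guess is wrong when preferences have a density, and we find the correct curve.

### 1.1 Overview of our Contributions

We use the three metrics of [12]: hindsight envy $\mathrm{Envy}$, counterfactual envy $\Delta_{EF}$, and leftover resources $\Delta_{\mathit{eff}}$. With several resources, an algorithm can reduce its leftovers by handing out goods that are barely wanted. Our main efficiency metric is therefore the *Pareto loss* $\Delta_{PE}$, the number of per-capita shares of the budget that could have been saved without hurting anyone. Define
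$$\Psi=\min\Big\{\sqrt T,\ T^{\frac{K}{3K-4}},\ \frac{T^{1/5}}{L^{2/5}},\ \frac1L\Big\},\qquad \Phi=\min\Big\{\sqrt T,\ \frac1{\sqrt{LD}},\ \frac{(DT)^{1/(K-1)}}{D}\Big\}.$$

**Informal Theorem 1** (see Theorems 4.1 and 7.1). *Fix $K\ge2$, positive per-capita budgets, and a Lipschitz density of linear preferences bounded below on the simplex. Let $0\le L\le1$. The following hold with high probability, ignoring constants, logarithmic factors and additive $O(1)$ terms.*

1. *(Hindsight envy.) Any online algorithm with $\mathrm{Envy}\le L$ has $\Delta_{PE}\gtrsim\Psi$.*
2. *(Both envies.) If also $\Delta_{EF}\le D$, where $D$ lies between $L$ and a small constant, then $\Delta_{PE}\gtrsim\Phi$ and $\Delta_{\mathit{eff}}\gtrsim\Phi$.*
3. *(Upper bound.) For $\max\{L,T^{-1/2}\log^2T\}\le D\le1$, the algorithm Steered-Baskets has $\mathrm{Envy}\le L$ and $\Delta_{EF}\le D$. Its Pareto loss, leftovers and Nash welfare regret are all $\lesssim\max\{\Psi,\Phi\}$. For $D=1$ this bound is $\Psi$.*

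There are three main consequences.

- **The curve moves for every $K\ge2$.** The loss is below $\min\{\sqrt T,1/L\}$ whenever $T^{-3/4}\ll L\ll T^{-1/3}$. At $L=T^{-1/2}$ it is $T^{2/5}$.
- **Exact envy-freeness has a threshold at five resources.** At $L=0$ the loss is $\sqrt T$ for $K=2,3,4$. It is $T^{5/11}$ for $K=5$, and the exponent decreases to $1/3$ as $K$ grows.
- **The gain requires separating the two notions of envy.** Setting $D=L$ gives back the curve $\min\{\sqrt T,1/L\}$ of [12].

To see where the exponents come from, offer baskets that mix two resources and are larger than a single-resource parcel by order $\eta$. They attract the $\eta$ fraction of individuals who are nearly indifferent between the two resources, so the subsidy costs about $T\eta^2$. If the mixture in each basket can be shifted by $\rho$, the operator can move the inventory at rate $\eta\rho$, and needs a safety stock of only $1/(\eta\rho)$.

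We design the baskets so that a shift of $\rho$ creates envy of order $\eta\rho^2$, and only among individuals whose tastes are within distance about $\rho$ of the recipient's. The first property permits $\rho\approx\sqrt{L/\eta}$. The second permits $\rho\approx(\eta T)^{-1/(K-1)}$ with no envy at all, because this is the typical spacing between the recipients' tastes. Minimizing $T\eta^2+1/(\eta\rho)$ gives the two middle terms of $\Psi$.

## 2 Related Work

**Sequential Fair Allocation.** The closest work is [12], which has finitely many types and random arrival counts. Our model is different, and our results do not contradict theirs. We borrow their metrics and their idea of applying anti-concentration to a final block of rounds. The new step in our lower bound is to quantify how much freedom the envy constraints leave in that block. An earlier paper by the same authors [11] has a fixed number of agents with random types from a finite set, and evaluates re-solving policies empirically. Later work adds perishability [2] and replenishment [9].

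**Online Fisher Markets.** Jalota and Ye [8] study a known number of i.i.d. buyers with linear utilities. They show that static prices can force $\Omega(\sqrt T)$ Nash welfare regret or capacity violation. Their adaptive prices give $O(\log T)$ regret for known discrete distributions, and $O(\sqrt T)$ regret from revealed preferences. They do not constrain envy between buyers. For equal incomes and our class of densities, we determine the optimal high-probability regret under such a constraint, up to logarithmic factors.

**Other Fairness Constraints.** En, Faenza, Lodi and Muñoz [7] obtain $O(\sqrt T)$ regret under ex-ante Lipschitz fairness within each batch of arrivals. Zeng and Psomas [14] study envy against efficiency when items arrive online. We require ex-post guarantees between all pairs of arriving individuals.

**Large Economies and Menus.** Varian [13] showed that, with a suitable continuum of tastes, envy-free efficient allocations are equal-income equilibria. Our algorithm exploits the room left by a finite sample and a small efficiency loss. The Pareto loss is a rescaling of the shortfall in Debreu's coefficient of resource utilization [4]. Describing a menu by its convex indirect utility is standard [10]. Our envy calculation uses the correspondence between planes cutting a paraboloid and empty balls, familiar from Voronoi diagrams [5].

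## 3 Preliminaries

### 3.1 Model and Assumptions

There are $K\ge2$ divisible resources with budgets $B=T\beta$, where $\beta\in\mathbb R^K_{>0}$ is fixed. We write $d=K-1$. In round $t\in[T]$ one individual arrives and reveals a type $w_t$ in the simplex $\{w\ge0:\sum_kw_k=1\}$. The algorithm, which may be randomized, irrevocably gives this individual a bundle $x_t\in\mathbb R_+^K$, yielding utility $u_t=w_t\cdot x_t$. It must always satisfy $\sum_tx_t\le B$.

**Assumptions.** The types are i.i.d. with a known density that is Lipschitz and bounded below by a positive constant on the simplex.

**Additional Notation.** The letters $c,C$ denote positive constants that depend only on $K$, $\beta$ and the density, and may change from line to line. Throughout, $T$ is sufficiently large. For prices $q$, let
$$h_q(w)=\max_k\frac{w_k}{q_k},\qquad \mathrm{loss}_q(w,x)=q\cdot x-\frac{w\cdot x}{h_q(w)}\ \ge0 .$$
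Thus $h_q(w)$ is the utility that one unit of money buys, and $\mathrm{loss}_q$ is the avoidable part of the cost of $x$.

### 3.2 Fairness and Efficiency Metrics

Let $u_t^{opt}$ be the utilities in the fair allocation in hindsight, which maximizes $\sum_t\log u_t$. This allocation is a market equilibrium with unit incomes [6]. That is, there are prices $\hat p>0$ with $\hat p\cdot\beta=1$ at which everyone spends one unit on resources maximizing $w_{t,k}/\hat p_k$, and all resources are sold. In particular $u^{opt}_t=h_{\hat p}(w_t)$.

**Definition 3.1.** Following [12], let
$$\mathrm{Envy}=\max_{t,t'}w_t\cdot(x_{t'}-x_t),\qquad\Delta_{EF}=\max_t|u_t-u_t^{opt}|,\qquad\Delta_{\mathit{eff}}=\Big\|B-\sum_tx_t\Big\|_1.$$
The Nash welfare regret is $\Delta_{NSW}=\sum_t\log(u_t^{opt}/u_t)$. The Pareto loss is
$$\Delta_{PE}=T\max\Big\{\gamma:\ \text{some }x'_1,\dots,x'_T\ge0\text{ have }\sum_tx'_t\le(1-\gamma)B\text{ and }w_t\cdot x_t'\ge u_t\ \forall t\Big\}.$$

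**Lemma 3.2.** *Almost surely, some $q\ge0$ with $q\cdot\beta=1$ satisfies*
$$\Delta_{PE}=T-\sum_t\frac{u_t}{h_q(w_t)}=q\cdot\Big(B-\sum_tx_t\Big)+\sum_t\mathrm{loss}_q(w_t,x_t).\tag{1}$$
*Moreover, every $q>0$ with $q\cdot\beta=1$ satisfies $\Delta_{PE}\le\Delta_{NSW}\le\sum_t\log(h_q(w_t)/u_t)$.*

*Proof.* Identity (1) is linear programming duality, since the cheapest way to reach utility $u_t$ at prices $q$ costs $u_t/h_q(w_t)$. If $x'$ and $\gamma<1$ are as in Definition 3.1, then $x'/(1-\gamma)$ is feasible, so $\Delta_{NSW}\ge-T\log(1-\gamma)\ge T\gamma$. Finally, $u_t^{opt}\le h_q(w_t)\,q\cdot x_t^{opt}$, and $\sum_t\log(q\cdot x_t^{opt})\le\sum_t(q\cdot x_t^{opt}-1)\le0$. ∎

### 3.3 Equilibrium Prices

The function $q\mapsto\mathbb E\log h_q(w)+q\cdot\beta$ is differentiable and coercive on $\mathbb R^K_{>0}$. At a minimizer $p$, resource $k$ maximizes $w_k/p_k$ with probability $p_k\beta_k$.

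Measure each resource in units of price one, and renormalize the types. This preserves the assumptions, leaves $\Delta_{PE}$ and $\Delta_{NSW}$ unchanged, and changes the other metrics by at most constant factors, which do not affect our proofs. We therefore assume
$$p=(1,\dots,1),\qquad h(w):=h_p(w)=\max_kw_k,\qquad\mathbb P(w_k=h(w))=\beta_k.$$

**Lemma 3.3.** *With probability at least $1-T^{-2}$, $\|\hat p-p\|_\infty\le C\sqrt{\log T/T}$.*

*Proof.* Let $\theta=C\sqrt{\log T/T}$. For a nonempty proper subset $J\subset[K]$, the event $\max_{k\in J}w_k\ge(1+\theta)\max_{k\notin J}w_k$ has probability at most $\sum_{k\in J}\beta_k-c\theta$. By Hoeffding's inequality, with the stated probability it holds for fewer than $T\sum_{k\in J}\beta_k$ individuals, for every $J$.

Suppose that $\min_{k\in J}\hat p_k\ge(1+\theta)\max_{k\notin J}\hat p_k$. Then only those individuals buy from $J$. But the revenue from $J$ is at least $T\sum_{k\in J}\beta_k$, because $J$ has the highest prices and the $\beta$-average price is one. This is a contradiction. Hence $\max_k\hat p_k/\min_k\hat p_k\le(1+\theta)^d$, which gives the claim. ∎

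Both of our bounds involve the quantities
$$\varepsilon(\eta)=\sqrt{L\eta}+\eta(\eta T)^{-1/d},\qquad\eta_*=\sqrt{\Psi/T}.$$
Substitution gives
$$\Psi\,\varepsilon(\eta_*)=\Big(\frac{\Psi}{T^{1/5}L^{-2/5}}\Big)^{5/4}+\Big(\frac{\Psi}{T^{K/(3K-4)}}\Big)^{\frac{3d-1}{2d}}\le2.\tag{2}$$

## 4 Uncertainty Principles

In this section we prove parts 1 and 2 of Informal Theorem 1.

**Theorem 4.1** (Uncertainty Principles with a Known Headcount). *Under the assumptions of Section 3.1 there is $c_0>0$ with the following property. For any online algorithm and any $L=L_T\in[0,1]$, with probability $1-o(1)$:*

*(a) if $\mathrm{Envy}\le L$, then $1+\Delta_{PE}\ge\Psi/\log^3T$.*

*For any $D=D_T>0$ with $L\le D\le c_0$, with probability $1-o(1)$:*

*(b) if $\mathrm{Envy}\le L$ and $\Delta_{EF}\le D$, then $1+\min\{\Delta_{PE},\Delta_{\mathit{eff}}\}\ge\Phi/\log^3T$.*

We show that a nearly efficient first half almost determines the bundle of every later type. The algorithm then has too little freedom to absorb the fluctuations of the last rounds.

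### 4.1 Regular Histories

Call the first $n=\lfloor T/2\rfloor$ individuals *early*. We use the relative Vapnik–Chervonenkis inequality [1]. For a class of sets with growth function $\Pi$, it bounds by $4\Pi(2n)e^{-n\theta^2/4}$ the probability that some set $Z$ in the class has $\mathbb P(Z)-\mathbb P_n(Z)>\theta\sqrt{\mathbb P(Z)}$. Here $\mathbb P_n$ is the empirical measure.

Intersections of $2K$ half-spaces have a polynomial growth function. So the following event $\mathcal E$ has probability $1-o(1)$: every such intersection $Z$ with $\mathbb P(Z)\ge C\log T/T$ contains at least $n\mathbb P(Z)/2$ early types.

The bundles *admissible* for type $w$ are
$$A(w)=\{x\ge0:\ w_j\cdot x\le w_j\cdot x_j+L\ \text{ and }\ w\cdot x_j\le w\cdot x+L\ \text{ for all }j\le n\}.$$
If $\mathrm{Envy}\le L$, then $x_t\in A(w_t)$ for all $t$.

Suppose that $\mathcal E$ holds and that envy among early individuals is at most $L$. Then $A(w)$ is nonempty, as it contains the early bundle that $w$ likes best. At least $cT$ early types are *central*, meaning that all their coordinates are at least $1/(2K)$. By feasibility one of them, say $j$, has $\|x_j\|_1\le C$. The constraint $w_j\cdot x\le w_j\cdot x_j+L$ then gives
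$$\|x\|_1\le C_0\qquad\text{for every admissible bundle }x.\tag{3}$$

**Definition 4.2.** Let $c_1>0$ be a small constant. The early history is *$\eta$-regular* if $\mathcal E$ holds, envy among early individuals is at most $L$, some early bundle has $\|x_j\|_1\ge c_1$, and some $q\in[c_1,1/c_1]^K$ satisfies one of
$$\text{(R1)}\ \ \sum_{j\le n}\mathrm{loss}_q(w_j,x_j)\le T\eta^2,\qquad\qquad\text{(R2)}\ \ \max_{j\le n}|u_j-h_q(w_j)|\le\eta.$$

Regularity depends only on the first $n$ rounds.

**Lemma 4.3.** *For small enough $c_0,c_1$, the following hold outside an event of probability $o(1)$ whenever $\mathrm{Envy}\le L\le c_0$.*

1. *If $\Delta_{PE}\le\sqrt T$, then $\Delta_{\mathit{eff}}\le\Delta_{PE}/c_1$, and the history is $\eta$-regular for every $\eta\ge\sqrt{\Delta_{PE}/T}$.*
2. *If $\Delta_{EF}\le D\le c_0$, then the history is $D$-regular.*

*Proof.* Assume $\mathcal E$. For part 1, take $q$ from (1). Then $q_k\le1/\beta_k$, and so $1/h_q(w)\le\min\{C,q_k/w_k\}$. By (1) and (3), for any $\theta>0$,
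$$T/2\le\sum_t\frac{u_t}{h_q(w_t)}\le\frac{C_0Tq_k}{\theta}+C\,\big|\{t:w_{t,k}<\theta\}\big|.$$
For a small constant $\theta$, the last term is at most $T/4$ for all $k$ with probability $1-o(1)$. Hence $q_k\ge c_1$, and (1) gives both (R1) and the bound on $\Delta_{\mathit{eff}}$. Since $\Delta_{\mathit{eff}}\le T/2$, some bundle has $\|x_t\|_1\ge1/2$. A central early individual $j$ therefore has $\|x_j\|_1\ge u_j\ge1/(4K)-L\ge c_1$.

For part 2, take $q=\hat p$ and use Lemma 3.3. Condition (R2) holds by definition, and $\|x_j\|_1\ge u_j\ge h_{\hat p}(w_j)-D\ge c_1$. ∎

### 4.2 The Admissible Sets Are Small

Fix an $\eta$-regular history with prices $q$, where $L\le\eta\le1$ and $\eta>0$. *Cell $k$* consists of the types with $h_q(w)=w_k/q_k$. We parametrize it by
$$z_m=\frac{w_m/q_m}{w_k/q_k}\in[0,1],\qquad m\ne k.$$
In these coordinates the type distribution has density between $c$ and $C$, and an axis-parallel box is cut out by $2d$ linear inequalities in $w$. Thus, for $\tau=C\log T/T$ with $C$ large, every box of volume $\nu\ge\tau$ contains at least $cT\nu$ early types.

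For a bundle $x$, put $y_m=q_mx_m$ and $\ell_x(z)=y_k+\sum_{m\ne k}z_my_m$. Then
$$\frac{w\cdot x}{h_q(w)}=\ell_x(z),\qquad\mathrm{loss}_q(w,x)=\sum_{m\ne k}(1-z_m)y_m.$$
For an early individual $j$ in the cell, write $z^j$ for its coordinates and $\ell_j=\ell_{x_j}$. Every bundle $x$ admissible at $z$ satisfies
$$\ell_x(z^j)\le\ell_j(z^j)+CL,\qquad\ell_x(z)\ge\ell_j(z)-CL.\tag{4}$$

The next lemma turns regularity into a bound on every admissible bundle.

**Lemma 4.4.** *Let $\pi(z)=\prod_m\min\{z_m,1-z_m\}$. If $\pi(z)\ge4^d\tau$, then every bundle admissible at $z$ has*
$$\sum_{m\ne k}(1-z_m)y_m\le C\big(\eta+\eta^2/\pi(z)\big).$$

*Proof.* The box $\{z':(1-z_m)/4\le1-z'_m\le(1-z_m)/2\ \forall m\}$ contains at least $cT\pi(z)$ early individuals. Each such $j$ satisfies
$$\tfrac12\sum_{m\ne k}(1-z_m)y_m\le\ell_x(z^j)-\ell_x(z).$$

Under (R1), choose $j$ in this box with $\mathrm{loss}_q(w_j,x_j)\le C\eta^2/\pi(z)$. Since $z^j_m-z_m\le3(1-z_m^j)$, (4) gives
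$$\ell_x(z^j)-\ell_x(z)\le\ell_j(z^j)-\ell_j(z)+CL\le3\,\mathrm{loss}_q(w_j,x_j)+CL.$$

Under (R2), choose any $j$ in the box, and an early individual $i$ in $\prod_m[0,z_m]$. Then $\ell_x(z^j)\le1+C\eta$, while $\ell_x(z)\ge\ell_i(z)-CL\ge\ell_i(z^i)-CL\ge1-C\eta$. ∎

**Lemma 4.5** (Rigidity). *For an independent type $w$, the $\ell_1$-diameter of $A(w)$ satisfies*
$$\mathbb E\operatorname{diam}A(w)\le C\bar\varepsilon,\qquad\text{where }\ \bar\varepsilon=\varepsilon(\eta)\log^2T+T^{-1/2}.$$

*Proof.* Fix a cell. Partition $(0,1)$ into the intervals $[2^{-i-1},2^{-i}]$, $i\ge1$, and their reflections about $1/2$. Partition the cube into products of these intervals. By (3), the boxes of volume $\nu<8^d\tau$ contribute at most $C\tau^{3/4}\sum\nu^{1/4}\le CT^{-1/2}$ in total.

Now fix a box $R$ with sides $r_m$ and volume $\nu\ge8^d\tau$. Let $R'$ be the concentric box with sides $2r_m$, and put
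$$r=\min_mr_m,\qquad\omega=\nu/r\le1,\qquad\Lambda=\eta+\eta^2/\nu,\qquad\mu=\min\{r,\Lambda\}.$$
On $R'$ we have $\min\{z_m,1-z_m\}\ge r_m/2$. By Lemma 4.4 and (3), every bundle admissible at a point of $R'$ has
$$0\le y_m\le Cr_m\kappa_m\quad(m\ne k),\qquad\text{where }\ \kappa_m=\min\{r_m,\Lambda\}/r_m^2.\tag{5}$$
This includes the bundles of the early individuals in $R'$. Let
$$\kappa=\max_m\kappa_m=\mu/r^2,\qquad\lambda=L+\tau^{2/d}\Big(\prod_m\kappa_m\Big)^{1/d}.$$

**Step 1: the average of $\operatorname{diam}A$ over $R$ is at most $C\sqrt{\lambda\kappa}$.**

Let $f=\max\{\ell_j:j\le n,\ z^j\in R'\}$, a convex function on $\mathbb R^d$. Fix $z\in R$, and let individual $i$ attain this maximum at $z$. For $x$ admissible at $z$, set $g=\ell_x-\ell_i$. Then $\|x-x_i\|_1\le C(|g(z)|+\|\nabla g\|_1)$. By (4),
$$g(z)\ge-CL,\qquad g(z^j)\le(f-\ell_i)(z^j)+CL\quad\text{for all early }z^j\in R'.\tag{6}$$

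*Case 1: $\lambda>\mu/16$.* By (5), $\|\nabla g\|_1\le C\mu/r$. Also $g(z^i)\le CL$ by (4), and $L\le\eta\le\mu/r$. Together with (6), this gives $|g(z)|\le C\mu/r$. The claim follows because $\mu/r=\sqrt{\mu\kappa}\le4\sqrt{\lambda\kappa}$.

*Case 2: $\lambda\le\mu/16$.* Let $s_m=\sqrt{\lambda/\kappa_m}$. Then $s_m\le r_m/4$ and $\prod_ms_m\ge\tau$. Take $\operatorname{sign}(0)=1$. The box
$$\Big\{z+\sum_m\theta_ms_m\operatorname{sign}(\partial_mg)\,e_m:\ \theta\in[1,2]^d\Big\}$$
lies in $R'$ and contains an early point $z^j$. That point is in the convex hull of the points $z\pm2ds_me_m$. The function $f-\ell_i$ is convex, nonnegative and zero at $z$. Therefore
$$(f-\ell_i)(z^j)\le\sum_m\delta_m(z),\qquad\delta_m(z):=f(z+2ds_me_m)+f(z-2ds_me_m)-2f(z).$$
Since $g(z^j)\ge g(z)+\sum_ms_m|\partial_mg|$, (6) yields
$$|g(z)|+\sum_ms_m|\partial_mg|\le CL+\sum_m\delta_m(z).$$
The right side does not depend on $x$, and $\min_ms_m=\sqrt{\lambda/\kappa}\le1$. So the diameter at $z$ is at most $C\sqrt{\kappa/\lambda}\,\big(L+\sum_m\delta_m(z)\big)$.

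If $\varphi$ is convex on $\mathbb R$ with slopes in $[0,\sigma]$, then
$$\int_{\mathbb R}\big(\varphi(t+s)+\varphi(t-s)-2\varphi(t)\big)\,dt\le s^2\sigma.$$
Apply this to $f$ along lines in direction $e_m$, using (5). The average of $\delta_m$ over $R$ is then at most $Cs_m^2\kappa_m=C\lambda$. As $L\le\lambda$, Step 1 follows.

**Step 2: summing over boxes.** We first note that
$$\omega^2\mu\Lambda\le4\omega\eta^2.\tag{7}$$
Indeed, if $\nu\ge\eta$, then $\mu\le\Lambda\le2\eta$. Otherwise, use $\mu\le r$ and $\Lambda\le2\eta^2/\nu$.

By Step 1, box $R$ contributes at most a constant times
$$\nu\sqrt{L\kappa}+\tau^{1/d}\,\nu\sqrt\kappa\,\Big(\prod_m\kappa_m\Big)^{1/(2d)}.$$
Since $\mu\le\Lambda$, (7) gives $\omega\mu\le2\eta$. So the first term is $\omega\sqrt{L\mu}\le\sqrt{2\omega L\eta}$.

For the second term, use $\kappa_m\le\Lambda/r_m^2$ for all sides except one shortest side. This gives $\prod_m\kappa_m\le\kappa\Lambda^{d-1}/\omega^2$, and hence
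$$\nu\sqrt\kappa\,\Big(\prod_m\kappa_m\Big)^{\frac1{2d}}\le\Big(\frac\mu r\Big)^{\frac1d}\big(\omega^2\mu\Lambda\big)^{\frac{d-1}{2d}}\le2\,\omega^{\frac{d-1}{2d}}\,\eta^{1-\frac1d}.$$

We have $(d-1)/(2d)\ge1/4$ for $d\ge2$, and $\omega=1$ for $d=1$. So $R$ contributes at most $C\omega^{1/4}\varepsilon(\eta)\log T$. Finally, $\sum_R\omega^{1/4}\le C\log T$: there are $O(\log T)$ choices for the shortest side, and the sum over each other side is geometric. ∎

### 4.3 The Final Rounds

**Lemma 4.6.** *Let $L\le\eta\le c_0$ with $\eta>0$ and $c_0$ small, and let $W\ge1$. Then*
$$\mathbb P\big(\text{the history is }\eta\text{-regular},\ \mathrm{Envy}\le L,\ \Delta_{\mathit{eff}}\le W\big)\le C(W\bar\varepsilon)^{1/3}.$$

*Proof.* Fix a regular history. Let $a(w)\in[0,C_0]$ be the smallest amount of resource 1 in a bundle of $A(w)$. Apply Lemma 4.4 on $[1/4,3/4]^d$ in cells 1 and 2.

- In cell 2, it gives $a(w)\le C\eta$.
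- In cell 1, an admissible bundle contains at most $C\eta$ of each other resource. Its utility is at least $c-L$, because some early bundle has size at least $c_1$ and all coordinates of $w$ are at least $c$. So $a(w)\ge c-C\eta$.

Both regions have probability at least $c$. Hence $\operatorname{Var}a(w)\ge c$ when $c_0$ is small.

Put $\alpha=(W\bar\varepsilon)^{1/3}$. We may assume $\alpha\le1/2$. Let $N=\lceil W^2/\alpha^2\rceil$. Since $W^2/\alpha^2=\alpha^4/\bar\varepsilon^2\le T/16$, none of the last $N$ individuals is early. Condition on the first $T-N$ rounds, and let $b$ be the remaining stock of resource 1.

By Lemma 4.5 and Markov's inequality, $\sum_{t>T-N}\operatorname{diam}A(w_t)\le W$ except with probability $CN\bar\varepsilon/W\le C\alpha$. When this bound holds, the event in the lemma forces
$$b-2W\le\sum_{t>T-N}a(w_t)\le b.$$
The summands are conditionally i.i.d. and bounded, with variance at least $c$. By the Berry–Esseen theorem [3], the distribution function of their standardized sum is within $C/\sqrt N$ of the standard normal one. So this event has probability at most $CW/\sqrt N\le C\alpha$. ∎

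*Proof of Theorem 4.1.* For (a), we may assume $\Psi\ge\log^3T$, so that $L\le\log^{-3}T$. Let $\eta=\max\{L,\eta_*\}=o(1)$. Then $\Psi\varepsilon(\eta)\le2$. This is (2) if $\eta=\eta_*$. Otherwise $L\ge\eta_*\ge T^{-1/2}$, and so $\varepsilon(L)\le2L\le2/\Psi$.

Suppose that $\mathrm{Envy}\le L$ and $\Delta_{PE}\le\Psi/\log^3T$. By Lemma 4.3, outside an event of probability $o(1)$, the history is $\eta$-regular and $\Delta_{\mathit{eff}}\le W:=C\Psi/\log^3T$. Since $W\bar\varepsilon\le C/\log T$, Lemma 4.6 shows that this has probability $o(1)$.

For (b), we may assume $\Phi\ge\log^3T$. Take $\eta=D$ and $W=C\Phi/\log^3T$. If (b) fails, the two parts of Lemma 4.3 give a $D$-regular history and $\Delta_{\mathit{eff}}\le W$, again outside an event of probability $o(1)$. Since $\Phi\varepsilon(D)\le2$, we have $W\bar\varepsilon\le C/\log T$, and Lemma 4.6 finishes the proof. ∎

## 5 A Menu of Mixed Baskets

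We now build a menu that offers as much freedom as Lemma 4.5 allows. Let $0<\eta\le\eta_0$, where $\eta_0$ is a small constant.

In this section $z_m=w_m/w_K$ for $m\in[d]$, and $|\cdot|$ is the Euclidean norm. For $k\in[d]$, define $\zeta^k(w)\in\mathbb R^d$ by
$$\zeta^k_k(w)=\frac{z_k-1}{\eta},\qquad\zeta^k_m(w)=z_m-\frac12\quad(m\ne k).$$
Let $V=[-\frac14,\frac14]^d$. *Zone $k$* is $\{w:\zeta^k(w)\in V\}$, and its *core* is $\{w:\zeta^k(w)\in[-\frac18,\frac18]^d\}$. Types in zone $k$ are nearly indifferent between resources $k$ and $K$. The zones are disjoint, and $\zeta^k(w)$ has density between $c\eta$ and $C\eta$ on $V$.

For $v\in V$, the *basket* $b^k(v)$ has coordinates
$$b_k=\tfrac12+\eta+v_k,\qquad b_m=\eta(1+v_m)\ \ (m\in[d]\setminus\{k\}),\qquad b_K=\tfrac12+\eta-v_k-\tfrac\eta2\Big(|v|^2+\sum_{m\ne k}v_m\Big).$$
It is nonnegative, has size $1+O(\eta)$, and contains at least $1/5$ of each of resources $k$ and $K$. Expanding shows that
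$$\frac{w\cdot b^k(v)}{w_K}=\frac{1+z_k}2+\eta\Big(1+\sum_{m=1}^dz_m\Big)+\frac\eta2|\zeta^k(w)|^2-\frac\eta2|v-\zeta^k(w)|^2.\tag{8}$$

The menu $M_\eta$ consists of the unit vectors $e_1,\dots,e_K$ and all baskets. Let $x^\eta(w)$ be a favorite item of type $w$ in this menu, and let $H_\eta(w)=w\cdot x^\eta(w)$.

Any bundle $b$ of size $1+O(\eta)$ with $b_k,b_K\ge1/5$ satisfies
$$w\cdot b\le h(w)+C\eta-\tfrac15\big(h(w)-\min\{w_k,w_K\}\big).$$
So a type that weakly prefers such a bundle to every unit vector satisfies
$$\min\{w_k,w_K\}\ge h(w)-C\eta.\tag{9}$$
Let $\Sigma_\eta$ be the set of types satisfying (9) for some $k\in[d]$. It has probability $O(\eta)$.

**Lemma 5.1** (Demand from the Menu). *A type $w$ in zone $k$ has $x^\eta(w)=b^k(\zeta^k(w))$. Moreover, $\|\mathbb E\,x^\eta(w)-\beta\|_\infty\le C\eta^2$.*

*Proof.* In zone $k$ we have $|z_k-1|\le\eta/4$, so $b^k(0)$ is strictly better than every unit vector. By (9), baskets with another superscript are worse than the best unit vector. The first claim now follows from (8).

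For the second, extend $G=H_\eta-h$ to the orthant as a Lipschitz function, homogeneous of degree one. Almost everywhere, $\nabla G$ equals $x^\eta$ minus the favorite unit vector. Hence $\mathbb E\nabla G(w)=\mathbb E\,x^\eta(w)-\beta$.

Multiply $w$ by an independent scalar whose density is Lipschitz and supported in $[1,2]$. This does not change $\nabla G(w)$, and the product has a compactly supported Lipschitz density $\phi$ on the orthant. Integration by parts gives
$$\mathbb E\,\partial_mG(w)=-\int_{\mathbb R^K_+}G\,\partial_m\phi-\int_{\{w_m=0\}}G\,\phi.$$
On the support of $\phi$ we have $0\le G\le C\eta$, and $G$ vanishes outside the strips (9). Each strip has volume $O(\eta)$. It meets the facet $w_m=0$ only if $m\notin\{k,K\}$, and then in area $O(\eta)$. Both integrals are therefore $O(\eta^2)$. ∎

Let $0<\rho\le1/16$. For $w$ in core $k$ and $\chi\in\{-1,1\}$, define the *adjusted basket*
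$$\tilde b=b^k(v)+\tfrac12\eta\rho^2e_K,\qquad\text{where }\ v=\zeta^k(w)+\chi\rho\,e_k.$$
It differs from $x^\eta(w)$ by $\chi\rho$ in resource $k$, and agrees with it in the other resources of $[d]$.

**Lemma 5.2** (Envy Is Small and Local). *We have $w\cdot\tilde b=H_\eta(w)$. Every type $w'$ has $w'\cdot\tilde b\le H_\eta(w')+\eta\rho^2/2$. If $|\zeta^k(w')-v|\ge\rho$, then $w'\cdot\tilde b\le H_\eta(w')$.*

*Proof.* The first claim follows from (8) and Lemma 5.1. The second holds because $b^k(v)\in M_\eta$. For the third, write $\zeta'=\zeta^k(w')$, and let $v'$ be the point at distance $\rho$ from $v$ on the segment to $\zeta'$. Then $v'\in V$, and
$$|v'-\zeta'|^2=(|v-\zeta'|-\rho)^2\le|v-\zeta'|^2-\rho^2.$$
By (8), type $w'$ weakly prefers $b^k(v')$ to $\tilde b$. ∎

Call two types *neighbors* if they lie in the same zone $k$ and their $\zeta^k$-coordinates are less than $2\rho$ apart. By Lemma 5.2, only a neighbor of $w$ can strictly prefer $\tilde b$ to its favorite menu item.

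## 6 Steered-Baskets

The algorithm takes widths $\eta_1,\dots,\eta_T\le\eta_0$, a shift $\rho\le1/16$ and a safety margin $\gamma$. It runs in *tolerant mode* or in *exact mode*. In exact mode all widths equal one value $\eta\ge T^{-1/2}$, and $\rho=\rho_0(\eta T)^{-1/d}$ for a small constant $\rho_0$.

It selects nominal bundles $\tilde x_t$, and tracks the excess consumption $S_t=\sum_{i\le t}(\tilde x_i-\beta)$. In round $t$ it uses the zones and menu of width $\eta_t$, and proceeds as follows.

1. **(Steer if possible.)** Suppose that $w_t$ is in core $k$ and, in exact mode, that no earlier individual is a neighbor of $w_t$. Let $\tilde x_t$ be the adjusted basket, with $\chi=-1$ if $S_{t-1,k}>0$ and $\chi=1$ otherwise.
2. **(Otherwise, let the individual choose.)** Let $\tilde x_t=x^{\eta_t}(w_t)$. In exact mode, if $w_t$ strictly prefers some previously issued adjusted basket, use the best such basket instead.
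3. **(Hold back a margin.)** Allocate $(1-\gamma)\tilde x_t$, truncated to the remaining stock.

## 7 Envy and Efficiency Bounds for Steered-Baskets

We now prove part 3 of Informal Theorem 1. We include the *static mode*, in which every $\tilde x_t$ is a favorite unit vector, as a special case of the algorithm.

**Theorem 7.1.** *Under the assumptions of Section 3.1, let $L\ge0$ and $\max\{L,T^{-1/2}\log^2T\}\le D\le1$. Put $\Gamma=\max\{\Psi,\Phi\}$. For large $T$ and suitable parameters, Steered-Baskets achieves, with probability at least $1-1/T$,*
$$\mathrm{Envy}\le L,\qquad\Delta_{EF}\le D,\qquad\max\{\Delta_{\mathit{eff}},\Delta_{PE},\Delta_{NSW}\}\le C(\Gamma\log T+\log^2T).$$
*If $D=1$, then $\Gamma=\Psi$.*

The proof rests on two lemmas about the nominal bundles.

**Lemma 7.2.** *In exact mode the nominal bundles are envy-free. In tolerant mode their envy is at most $C\max_t\eta_t$. If all widths equal $\eta$, it is at most $\eta\rho^2/2$.*

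*Proof.* Each individual has $w_t\cdot\tilde x_t\ge H_{\eta_t}(w_t)\ge h(w_t)$, and each nominal bundle has size at most $1+C\max_t\eta_t$. This gives the general bound. For equal widths, use Lemma 5.2.

In exact mode, nobody envies an item of $M_\eta$. An adjusted basket created in round $t$ can be envied only by neighbors of $w_t$. No earlier individual is a neighbor. Every later neighbor is handled by rule 2, and so receives a bundle at least as good as that basket. ∎

**Lemma 7.3.** *In tolerant or exact mode, with probability $1-O(T^{-2})$,*
$$\|S_T\|_\infty\le C\Big[\log T+\sum_t\eta_t^2+\max_{0\le N\le T}\Big(C\sqrt{N\log T}-c\rho\sum_{t>T-N}\eta_t\Big)\Big].$$

*Proof.* Fix $k\in[d]$. Let $\chi_t=-1$ if $S_{t-1,k}>0$ and $\chi_t=1$ otherwise. We first show that
$$\chi_t\,\mathbb E[\tilde x_{t,k}-\beta_k\mid w_1,\dots,w_{t-1}]\ge c\rho\eta_t-C\eta_t^2.\tag{10}$$
By Lemma 5.1, it suffices to compare $\tilde x_{t,k}$ with $x^{\eta_t}_k(w_t)$. In tolerant mode the difference is $\chi_t\rho$ on core $k$ and zero elsewhere. The core has probability at least $c\eta_t$, so (10) holds.

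In exact mode, Chernoff's inequality shows that each zone receives at most $C\eta T$ individuals, with probability $1-O(T^{-2})$. Given such a past, the conditional probability that $w_t$ has an earlier neighbor is at most
$$C\eta T\cdot C\eta\rho^d=C\rho_0^d\,\eta.$$
Choose $\rho_0$ so that this is at most a quarter of the probability of each core.

A type without an earlier neighbor behaves as in tolerant mode. A type with an earlier neighbor takes either $x^\eta(w_t)$ or an earlier adjusted basket. In the second case, Lemma 5.2 places the type's coordinates within $\rho$ of that basket's parameter, so $|\tilde x_{t,k}-x_k^\eta(w_t)|\le\rho$. Thus at least half of the drift from tolerant mode remains, and (10) holds in every round.

By Azuma's inequality and a union bound, with probability $1-O(T^{-2})$ the martingale part of $S_{T,k}-S_{T-N,k}$ is at most $C\sqrt{N\log T}$ in absolute value for every $N$.

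Suppose that $S_{T,k}>0$, and let $t_0\ge0$ be the last time with $S_{t_0,k}\le0$. Then $S_{t_0+1,k}\le C$, and $\chi_t=-1$ for all $t\ge t_0+2$. Summing (10) over these $N=T-t_0-1$ rounds gives the stated bound. If $S_{T,k}\le0$, argue symmetrically from the last time with $S_{t,k}>0$, or from time zero if there is none.

It remains to bound resource $K$. Since $\sum_k\beta_k=1$, and only types in $\Sigma_{\eta_t}$ receive baskets,
$$\Big|\sum_{k=1}^KS_{T,k}\Big|=\Big|\sum_t(\|\tilde x_t\|_1-1)\Big|\le C\sum_t\eta_t\mathbf 1[w_t\in\Sigma_{\eta_t}].$$
By Chernoff's inequality, the right side is at most $C(\sum_t\eta_t^2+\log T)$ with probability $1-O(T^{-2})$. Subtracting the first $d$ coordinates completes the proof. ∎

*Proof of Theorem 7.1.* Dividing $L$ and $D$ by a large constant changes $\Gamma$ by at most a constant factor. So it suffices to assume $L\le D\le\eta_0$ and $D\ge T^{-1/2}$, and to prove the loss bound together with
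$$\mathrm{Envy}\le CL,\qquad\Delta_{EF}\le C(D+T^{-1/2}\log T).$$

Let $U=\Gamma\log T+\log^2T$. In each case below, the widths are at most $D$, the nominal envy is at most $CL$, and $\|S_T\|_\infty\le CU$ with probability $1-O(T^{-2})$.

**Case 1: $\Gamma=\sqrt T$.** Use static mode. There is no envy, and Hoeffding's inequality gives $\|S_T\|_\infty\le C\sqrt{T\log T}$.

**Case 2: $\Gamma<\sqrt T$ and $1/L\le2\Gamma$.** Use tolerant mode with $\rho=1/16$ and
$$\eta_t=\min\Big\{L,\ C_1\sqrt{\tfrac{\log T}{T-t+1}}\Big\},$$
where $C_1$ is a large constant. The envy is at most $CL$ by Lemma 7.2. We have $\sum_t\eta_t^2\le C\log^2T$ and
$$\sum_{t>T-N}\eta_t\ge\min\{NL,\ C_1\sqrt{N\log T}\}.$$
For large $C_1$, the maximum in Lemma 7.3 is therefore at most $C\log T/L\le C\Gamma\log T$.

**Case 3: $\Gamma<\sqrt T$ and $1/L>2\Gamma$.** Now $\Psi$ equals one of its two middle terms, so (2) gives $\varepsilon(\eta_*)\ge1/\Psi$. Also $\Phi<\sqrt T$, so $\varepsilon(D)\ge1/\Phi$. Use the constant width $\eta=\min\{\eta_*,D\}\ge T^{-1/2}$. Then
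$$T\eta^2\le\Gamma,\qquad\varepsilon(\eta)\ge1/\Gamma>2L.$$
The last inequality forces $\eta>L$, since otherwise $\varepsilon(\eta)\le2L$.

If $\sqrt{L/\eta}\ge(\eta T)^{-1/d}$, use tolerant mode with $\rho=\sqrt{L/\eta}/16$. Otherwise use exact mode. Either way, the envy is at most $L$ by Lemma 7.2, and $\eta\rho\ge c\,\varepsilon(\eta)\ge c/\Gamma$. Lemma 7.3 gives
$$\|S_T\|_\infty\le C\Big(\log T+T\eta^2+\frac{\log T}{\eta\rho}\Big)\le CU.$$

**From nominal to actual bundles.** Set $\gamma=C_2U/T=O(T^{-1/2}\log T)$, where $C_2$ is large. When $\|S_T\|_\infty\le CU$, we have $(1-\gamma)(B+S_T)\le B$. Consumption is nondecreasing, so no bundle is truncated. Scaling by $1-\gamma$ preserves the envy bound, and
$$\Delta_{\mathit{eff}}=\|\gamma B-(1-\gamma)S_T\|_1\le CU.$$
Every individual has
$$(1-\gamma)h(w_t)\le u_t\le(1+CD)h(w_t).$$
Lemma 3.2 with $q=p$ now gives $\Delta_{PE}\le\Delta_{NSW}\le-T\log(1-\gamma)\le CU$. Lemma 3.3 gives $\Delta_{EF}\le C(D+\gamma+\sqrt{\log T/T})$. The failure probabilities sum to $O(T^{-2})\le1/T$.

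Finally, for $D=1$ we have $\Phi=\min\{\sqrt T,L^{-1/2},T^{1/d}\}$. This is at most $\Psi$, because
$$L^{-1/2}\le\frac1L,\qquad\frac1d\le\frac{K}{3K-4},\qquad\min\{\sqrt T,L^{-1/2}\}\le T^{1/10}L^{-2/5}.\qquad∎$$

Since $\Delta_{NSW}\ge\Delta_{PE}$, Theorems 4.1 and 7.1 also determine the optimal high-probability Nash welfare regret under an envy constraint, up to logarithmic factors.

## 8 Conclusion

We determined, up to logarithmic factors, the tradeoff between hindsight envy and Pareto loss for a known headcount and i.i.d. linear preferences with a Lipschitz density bounded below. Giving nearly indifferent individuals slightly inefficient baskets makes the inventory controllable, and can reduce the total loss by a polynomial factor. With five or more resources, it does so without creating any envy.

Several questions remain. Our guarantees are asymptotic for fixed $K$, and we have not optimized the constants or the logarithmic factors. The algorithm observes preferences, and we do not know whether a truthful mechanism can attain the same curve. It would also be interesting to find the tradeoff for preference distributions supported on lower-dimensional sets.

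## References

[1] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47, 1993.

[2] S. Banerjee, C. Hssaine, and S. R. Sinclair. Online fair allocation of perishable resources. arXiv:2406.02402.

[3] A. C. Berry. The accuracy of the Gaussian approximation to the sum of independent variates. *Transactions of the American Mathematical Society*, 49, 1941.

[4] G. Debreu. The coefficient of resource utilization. *Econometrica*, 19, 1951.

[5] H. Edelsbrunner and R. Seidel. Voronoi diagrams and arrangements. *Discrete & Computational Geometry*, 1, 1986.

[6] E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics*, 30, 1959.

[7] C. En, Y. Faenza, A. Lodi, and G. Muñoz. Fair online resource allocation. arXiv:2606.18679.

[8] D. Jalota and Y. Ye. Stochastic online Fisher markets: Static pricing limits and adaptive enhancements. arXiv:2205.00825.

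[9] C. Onyeze, S. R. Sinclair, C. Hssaine, and S. Banerjee. Sequential fair allocation with replenishments: A little envy goes an exponentially long way. arXiv:2508.21753.

[10] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16, 1987.

[11] S. R. Sinclair, G. Jain, S. Banerjee, and C. L. Yu. Sequential fair allocation of limited resources under stochastic demands. arXiv:2011.14382.

[12] S. R. Sinclair, G. Jain, S. Banerjee, and C. L. Yu. Sequential fair allocation: Achieving the optimal envy-efficiency tradeoff curve. arXiv:2105.05308.

[13] H. R. Varian. Two problems in the theory of fairness. *Journal of Public Economics*, 5, 1976.

[14] D. Zeng and A. Psomas. Fairness-efficiency tradeoffs in dynamic fair division. arXiv:1907.11672.
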